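# Limits of Focused Resource Allocation Across Sub-populations with Temporary Immunity

Claude

*Autonomous unpublished manuscript*

**Abstract**

When treatment is scarce, a planner must decide whether to concentrate it or to spread it. For independent susceptible–infected–susceptible sub-populations, Dangerfield, Vyska and Gilligan showed that a fixed allocation should be *focused*: all but at most one sub-population should be saturated or left untreated. We determine how far this extends to the deterministic model with temporary immunity, when the objective is long-run average prevalence and treatment is too weak to eradicate infection. The answer depends on the ratio $\kappa$ of the treatment rate to the damping coefficient of the fully treated equilibrium. If $\kappa\le1$ in every sub-population, focusing remains optimal, apart from borderline allocations that lead to an unstable equilibrium. For every $\kappa>1$ we construct identical sub-populations in which equal allocation beats every focused allocation. When immunity wanes at a small rate $\nu$ and the epidemics start at their untreated equilibria, the failure is as large as possible. Saturation needs a capacity of order one, yet a capacity of order $\nu^2$ delivers a fixed share of its benefit. For suitable budgets, focusing then obtains only $1/n+o(1)$ of the attainable benefit across $n$ identical sub-populations. For budgets of order $\nu^2$ we derive the knapsack problem that replaces the original one in this limit.

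## 1 Introduction

Resources for treating an epidemic are often too limited to reach every infected host, and must be divided amongst regions or species. A rule for doing so is most useful when it is simple and when the conditions under which it holds are known.

For the susceptible–infected–susceptible (SIS) model, previous studies favour concentrating treatment. Rowthorn et al. (2009) reached this conclusion for two connected regions. Dangerfield et al. (2019) considered $n$ independent sub-populations, each of which receives a fixed treatment capacity. They showed that one should saturate a subset and give the remainder to a single further sub-population. They also approximated the choice of subset by a knapsack problem whose weights are the costs of saturation.

Many infections confer temporary immunity, which leads to the susceptible–infected–recovered–susceptible (SIRS) model. Ndeffo Mbah and Gilligan (2011) found that this changes the best time-dependent strategy for two regions. Dangerfield et al. (2019) left the SIRS version of their problem open, noting that limit cycles obstruct a formula for the knapsack weights.

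The cycles themselves are well known. Limited treatment produces Hopf bifurcations and bistability in related models (Wang and Ruan 2004; Wang 2006; see Adenane et al. 2023 for a review). Vyska and Gilligan (2016) found stable cycles in the capacity-limited SIRS model and showed that they matter for the effect of control. These studies chiefly concern the dynamics of one population. We are not aware of an earlier result that decides when the allocation rule survives, or how much it can lose. Partial coverage of several populations is known to be efficient for vaccination against a single outbreak (Duijzer et al. 2018), but the mechanism found here is different.

We address three questions:

- Under what condition on the waning of immunity does focusing remain optimal?
- How much can focusing lose when that condition fails?
- What should replace the cost of saturation as the knapsack weight?

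We write each epidemic as a Liénard oscillator. This allows us to bound average prevalence on a cycle without computing the cycle.

## 2 Methods

### 2.1 Model

Sub-population $i$ has size $N_i$. Dropping the index, its susceptible and infected proportions satisfy

$$\dot S=-\beta SI+\nu(1-S-I),\qquad \dot I=\beta SI-I-\eta\min(I,\gamma), \tag{1}$$

with $S\ge0$, $I>0$ and $S+I\le1$. Time is measured in untreated infectious periods. Here $\beta$ is the transmission rate, $\eta>0$ the extra recovery rate under treatment, and $\nu>0$ the rate at which immunity is lost. The capacity $\gamma\ge0$ is the largest proportion of hosts that can be treated at once. The SIS model is the limit $\nu\to\infty$.

**Throughout we assume $\beta>1+\eta$**, so that infection persists even under full treatment.

Capacities are chosen once, subject to $\sum_i k_iN_i\gamma_i\le M$, where $k_i>0$ is a cost per host. The objective is to minimise

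$$J=\sum_iN_iP_i,\qquad P_i=\limsup_{T\to\infty}\frac1T\int_0^TI_i\,dt. \tag{2}$$

Equivalently, we maximise the *benefit* $\sum_iN_i(C_0^{(i)}-P_i)$, where $C_0$ is given in Table 1.

**Table 1** Derived parameters for one sub-population

| Parameter | Description |
|---|---|
| $C_0=\dfrac{\nu(\beta-1)}{\beta(1+\nu)}$ | Endemic prevalence without treatment |
| $C_T=\dfrac{\nu(\beta-1-\eta)}{\beta(1+\eta+\nu)}$ | Endemic prevalence under full treatment |
| $\kappa=\dfrac{\eta}{\nu+\beta C_T}=\dfrac{\eta(1+\eta+\nu)}{\nu(\beta+\nu)}$ | Treatment rate relative to damping |
| $\gamma_*=\dfrac{C_0(\nu+\beta C_0)}{\eta}$ | Oscillation capacity, asymptotic to $\nu^2(\beta-1)/\eta$ as $\nu\to0$ |

### 2.2 Simple Allocation Strategies

Following Dangerfield et al. (2019), a sub-population is *saturated* if $P=C_T$. It is *partially treated* if $\gamma>0$ and it is not saturated. We compare two kinds of strategy.

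- *Focused allocations.* At most one sub-population is partially treated. This class contains every rule that saturates a subset and gives the remainder to one sub-population, however the subset is chosen.
- *Equal allocation.* Each sub-population receives resources $M/n$.

### 2.3 Model Analysis

#### 2.3.1 Average Prevalence in a Single Sub-population

Let $\tau=\eta\min(1,\gamma/I)$ be the treatment rate per infected host. In the variables $x=\ln I$ and $v=\beta(S+I)+\nu x-1$, Eq. (1) becomes

$$\dot x=v-F,\qquad \dot v=-g, \tag{3}$$

where

$$F=\beta I+\nu\ln I+\tau,\qquad g=\beta(1+\nu)(I-C_0)+(\nu+\beta I)\tau .$$

We regard $F$ and $g$ as functions of $I$ or of $x$, as convenient. The field (3) is locally Lipschitz. Off the line $I=\gamma$ it is smooth, with divergence $-f$, where

$$f=\frac{dF}{dx}=\nu+\beta I-\frac{\eta\gamma}{I}\,\mathbf 1_{\{I>\gamma\}}. \tag{4}$$

Since $0\le\tau\le\eta$,

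$$\beta(1+\nu)(I-C_0)\le g\le\beta(1+\eta+\nu)(I-C_T). \tag{5}$$

Write $\langle\cdot\rangle$ for a limiting time average, taken along horizons on which the averages of $\tau$ and $I\tau$ converge and $\langle I\rangle=P$. If the trajectory tends to a closed orbit, this is the average over one period of that orbit.

The solution $(x,v)$ is bounded for $t\ge0$ (Appendix A), so $\langle g\rangle=0$. Hence $C_T\le P\le C_0$, and

$$\beta(1+\nu)(C_0-P)=\nu\langle\tau\rangle+\beta\eta\langle\min(I,\gamma)\rangle\le\eta(\nu+\beta\gamma). \tag{6}$$

In particular, $P=C_0$ when $\gamma=0$. Table 1 also gives

$$\beta(1+\nu)(C_0-C_T)=\eta(\nu+\beta C_T). \tag{7}$$

Comparing (6) with (7), *saturation requires $\gamma\ge C_T$, whatever the initial state.*

#### 2.3.2 Focusing Remains Optimal When $\kappa\le1$

Appendix A constructs a capacity $\gamma_c$ and a continuous, strictly concave function $U$ on $[0,\gamma_c]$ with three properties:

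1. For $\gamma\le\gamma_c$, the largest equilibrium prevalence is $U(\gamma)\ge C_T$.
2. For $\gamma>\gamma_c$, the only endemic equilibrium has prevalence $C_T$.
3. A stable equilibrium with prevalence above $C_T$ has prevalence $U(\gamma)$, and requires $\gamma<\gamma_c$.

**Theorem 1** *Suppose that $\kappa_i\le1$ for all $i$. Then every sub-population converges to an equilibrium, for all allocations and initial states. If an allocation is not focused and all these limits are stable, some focused allocation of no greater cost has strictly smaller $J$.*

*Proof* Multiply the field (3) by $\exp(-v/(1+\eta+\nu))$. The divergence of the product has the opposite sign to $f-g/(1+\eta+\nu)$. By (4) and (5),

$$f-\frac{g}{1+\eta+\nu}>\nu+\beta I-\eta-\beta(I-C_T)=\nu+\beta C_T-\eta\ge0 .$$

Dulac's criterion therefore excludes closed orbits and closed chains of orbits joining equilibria. It applies across $I=\gamma$ because the field is continuous there. There are finitely many equilibria, so convergence follows from the Poincaré–Bendixson theorem.

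We now adapt the concavity argument of Dangerfield et al. (2019). Let $X$ be the set of partially treated sub-populations, so that $|X|\ge2$. For $i\in X$ we have $0<\gamma_i<\gamma_c^{(i)}$ and $P_i=U_i(\gamma_i)$.

Consider the polytope of allocations in $\prod_{i\in X}[0,\gamma_c^{(i)}]$ that have the same cost on $X$. The given allocation is not a vertex. The strictly concave function $\sum_{i\in X}N_iU_i$ is therefore strictly smaller at some vertex.

At that vertex at most one coordinate lies strictly between its bounds. Call it $j$; if there is none, let $j$ be any positive coordinate. Lower coordinate $j$ slightly, and use the saving to raise every other positive coordinate above its $\gamma_c^{(i)}$. Those sub-populations become saturated, with prevalence $C_T^{(i)}\le U_i(\gamma_c^{(i)})$. Since $P_j\le U_j$ and $U_j$ is continuous, the improvement remains strict. The new allocation is focused. $\square$

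Because $\kappa<\eta/\nu$, the theorem applies whenever $\nu_i\ge\eta_i$ for all $i$.

#### 2.3.3 What Does a Small Capacity Achieve?

When capacity is exceeded, the treatment available per case falls as prevalence rises. This acts as negative damping in (4), and it can sustain oscillations.

**Lemma 1** *Suppose that $\gamma_*<\gamma<C_T$. There is one endemic equilibrium, and every other trajectory tends to a closed orbit. Every closed orbit crosses the line $I=\gamma$, meets it only transversally, and has $\max I\ge C_0C_T/(2\gamma_*)$.*

The proof is in Appendix A. A cycle that attracts trajectories cannot have negative damping on average. This limits the time for which capacity is exceeded.

**Lemma 2** *Suppose that $\gamma_*<\gamma<C_T$. For almost every initial state, the limiting closed orbit has $I>\gamma$ for a fraction $p\le\sqrt{\gamma_*/\gamma}$ of its period. Consequently*

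$$C_0-P\ge\frac{\nu\eta}{\beta(1+\nu)}\left(1-\sqrt{\gamma_*/\gamma}\right). \tag{8}$$

*Proof* The field is continuous and the crossings are transversal. The return map of a closed orbit is therefore differentiable, with multiplier $\exp(-\oint f\,dt)$. Orbits with $\langle f\rangle<0$ are repelling, so there are at most countably many of them, and no other trajectory tends to one. For almost every initial state we thus have $\langle f\rangle\ge0$. By the Cauchy–Schwarz inequality,

$$\nu+\beta P\ge\eta\gamma\left\langle I^{-1}\mathbf 1_{\{I>\gamma\}}\right\rangle\ge\eta\gamma p^2/P .$$

Since $P\le C_0$, this gives $p^2\le\gamma_*/\gamma$. Finally, $\langle\tau\rangle\ge\eta(1-p)$, so (6) gives (8). $\square$

For slowly waning immunity, the response to capacity is nearly a step at $\gamma_*$.

**Theorem 2** *Fix $\beta$, $\eta$ and $\delta\in(0,1)$, and start at the untreated equilibrium $(S,I)=(1/\beta,C_0)$. There are $\gamma_0\in(0,1/e)$ and $K>0$, depending only on $\beta$ and $\eta$, such that the following hold for all sufficiently small $\nu$.*

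*(a) If $\gamma\le(1-\delta)\gamma_*$, then $C_0-P\le\beta\nu^2$.*

*(b) If $\gamma_*<\gamma\le\gamma_0$, then*

$$\left|\frac{C_0-P}{\nu\eta/\beta}-1\right|\le K\left(\nu\ln\frac1\nu+\gamma\ln\frac1\gamma\right).$$

*(c) No capacity $\gamma\le\gamma_0$ saturates the sub-population.*

The proof is in Appendix B. Saturation reduces prevalence by $C_0-C_T\sim\nu\eta/(1+\eta)$. Thus a fraction $O(\nu^2)$ of the cost of saturation buys a fraction $(1+\eta)/\beta+o(1)$ of its benefit.

## 3 Results

### 3.1 The Threshold $\kappa=1$ Cannot Be Raised

**Theorem 3** *For every $\kappa>1$ there are parameters $\beta,\eta,\nu$ with this value of $\kappa$, and constants $\gamma,c>0$, with the following property. Take $n$ identical sub-populations with these parameters and budget $M=nkN\gamma$. For all large $n$ and almost all initial states, the benefit of equal allocation is at least $1+c$ times that of every focused allocation.*

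*Proof* Let $h(y)=y-1-\ln y$. This function is non-negative, and it decreases on $(0,1]$. Put

$$\phi(\sigma)=1+\ln\sigma+(1-\sigma^{-1/2})\,h(\sigma/\kappa).$$

Then $\phi(1)=1$ and $\phi'(1)=1+h(1/\kappa)/2>1$. Fix $\sigma\in(1,\kappa)$ with $\phi(\sigma)>\sigma$.

Let $\beta=1+\sqrt\nu$, let $\eta>0$ solve $\eta(1+\eta+\nu)=\kappa\nu(\beta+\nu)$, and let $\gamma=\sigma\gamma_*$. As $\nu\to0$,

$$\eta\sim\kappa\nu,\qquad C_0\sim C_T\sim\nu^{3/2},\qquad \gamma\sim(\sigma/\kappa)\,\nu^{3/2}. \tag{9}$$

For small $\nu$ we therefore have $\beta>1+\eta$ and $\gamma_*<\gamma<C_T$, so Lemmas 1 and 2 apply. Moreover $g$ is increasing, because $dg/dI\ge\beta(1+\nu)-\nu\eta/\gamma>0$.

We first bound $\langle F\rangle$ from below on the limiting closed orbit. Let

$$F_0=\min_{I>0}\left(\nu\ln I+\frac{\eta\gamma}{I}\right)=\nu\left(1+\ln\frac{\eta\gamma}{\nu}\right).$$

We have $F>F_0$ for $I\ge\gamma$, while $F$ increases from $-\infty$ on $(0,\gamma]$. So $F-F_0$ has the sign of $I-I_-$, for some $I_-<\gamma$. It follows that

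$$(F-F_0)\,(g-g(I_-))\ge0\quad\text{for all }I. \tag{10}$$

By (3), both $g$ and $gF=-v\dot v-g\dot x$ are time derivatives of functions of $(x,v)$. Hence $\langle g\rangle=\langle gF\rangle=0$. Also $g(I_-)<0$, by (5). Averaging (10) now gives $\langle F\rangle\ge F_0$.

Since $\langle h(I/P)\rangle=\ln P-\langle\ln I\rangle$, this inequality reads

$$\frac{\langle\tau\rangle}{\nu}\ge1+\ln\frac{\eta\gamma}{\nu P}+\langle h(I/P)\rangle-\frac{\beta P}{\nu}.$$

Lemma 2 gives $\langle h(I/P)\rangle\ge(1-\sigma^{-1/2})\,h(\gamma/C_T)$. Using (9) and $C_T\le P\le C_0$, we obtain $\langle\tau\rangle/\nu\ge\phi(\sigma)-o(1)$, uniformly over the initial states covered by that lemma. By (6) and (7),

$$\frac{C_0-P}{C_0-C_T}\ge\frac{\nu\langle\tau\rangle}{\eta(\nu+\beta C_T)}\ge\frac{\phi(\sigma)}{\kappa}-o(1),\qquad\text{whereas}\qquad\frac{\gamma}{C_T}\to\frac\sigma\kappa .$$

Fix a small $\nu$ and $c>0$ such that the first ratio is at least $(1+2c)\gamma/C_T$. Equal allocation then has benefit at least $(1+2c)(n\gamma/C_T)N(C_0-C_T)$.

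A focused allocation saturates at most $n\gamma/C_T$ sub-populations and treats at most one more. Its benefit is at most $(n\gamma/C_T+1)N(C_0-C_T)$. The result follows for large $n$. $\square$

### 3.2 Worst-Case Performance of Focused Allocations

Given any allocation, we may keep the capacity that yields the most benefit and discard the others. The result is focused. Focusing can therefore always secure $1/n$ of the benefit of any allocation. This elementary guarantee cannot be improved.

**Theorem 4** *Fix $n$, $\beta$ and $\eta$. Take $n$ identical sub-populations at their untreated equilibria, with budget $M=nkN\gamma$, where $\gamma=\gamma(\nu)>\gamma_*$ and $\gamma\to0$ as $\nu\to0$. Then equal allocation obtains a fraction $1-o(1)$ of the supremum of the benefit. Every focused allocation obtains at most a fraction $1/n+o(1)$.*

*Proof* Every affordable capacity is at most $n\gamma\to0$. Each sub-population therefore contributes at most $(1+o(1))N\nu\eta/\beta$. This follows from (6) for capacities up to $\gamma_*$, and from Theorem 2(b) for larger ones.

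Equal allocation attains this amount in all $n$ sub-populations, again by Theorem 2(b). By Theorem 2(c) none can be saturated, so a focused allocation treats at most one. $\square$

In terms of the objective itself, the ratio of the best focused value of $J$ to its value under equal allocation tends to

$$\frac{\beta-1-\eta/n}{\beta-1-\eta}.$$

This is unbounded as $\eta\uparrow\beta-1$, even for $n=2$.

Lemma 2 also provides examples that involve no limit. Take $\beta=2$ and $\eta=0.8$, values used by Dangerfield et al. (2019), together with $\nu=0.001$. Then $\gamma_*\approx1.248\times10^{-6}$ and $C_T\approx5.552\times10^{-5}$.

Give 11 identical sub-populations a budget sufficient for a capacity of $4\gamma_*$ each. By (8), equal allocation reduces $J$ by at least 40% for almost all initial states. Since $44\gamma_*<C_T$, no sub-population can be saturated. Every focused allocation therefore reduces $J$ by at most $(1-C_T/C_0)/11<8.1\%$.

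### 3.3 A Knapsack Approximation for Slowly Waning Immunity

A knapsack problem survives for heterogeneous sub-populations, although none is saturated. Let $\nu_i=\varepsilon\rho_i$ and $M=\varepsilon^2m$, where $\varepsilon\to0$ and all other parameters are fixed and positive. Define

$$\text{Value}_i=\frac{N_i\rho_i\eta_i}{\beta_i},\qquad \text{Weight}_i=\frac{k_iN_i\rho_i^2(\beta_i-1)}{\eta_i}. \tag{11}$$

**Theorem 5** *Suppose that every sub-population starts at its untreated equilibrium, and that no subset has total weight exactly $m$. As $\varepsilon\to0$, the supremum of the benefit, divided by $\varepsilon$, tends to*

$$\max\Big\{\sum_{i\in X}\mathrm{Value}_i:\ \sum_{i\in X}\mathrm{Weight}_i<m\Big\}.$$

*For any sufficiently small fixed $\delta>0$, this limit is attained by giving capacity $(1+\delta)\gamma_*^{(i)}$ to each member of a maximising set.*

*Proof* Note that $k_iN_i\gamma_*^{(i)}/\varepsilon^2\to\text{Weight}_i$. Choose $\delta<1/2$ so that no subset has total weight in $[m/(1+2\delta),\,m/(1-2\delta)]$. The stated allocation is then affordable for small $\varepsilon$, and Theorem 2(b) gives its benefit.

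Conversely, given an affordable allocation, let $X=\{i:\gamma_i>(1-\delta)\gamma_*^{(i)}\}$. For small $\varepsilon$ the weight of $X$ is at most $m/(1-2\delta)$, and hence less than $m$. Since $\gamma_i=O(\varepsilon^2)$, each member of $X$ contributes at most $\varepsilon\,\text{Value}_i+O(\varepsilon^2)$, by (6). The others contribute $O(\varepsilon^2)$, by Theorem 2(a). $\square$

## 4 Discussion

The focusing rule of Dangerfield et al. (2019) extends to temporary immunity when $\kappa\le1$, in the sense of Theorem 1, and no larger constant will do. This is a worst-case threshold. We do not claim that focusing fails for every parameter set with $\kappa>1$.

The failure has a simple explanation. Averaging $\dot x=\beta S-1-\tau$ gives $\beta\langle S\rangle=1+\langle\tau\rangle$. The average proportion of susceptible hosts thus depends on how much of the *time* treatment is adequate, rather than on how many *cases* receive it. A small capacity is adequate throughout the long troughs of a cycle, and so postpones each outbreak. The weight in (11) is, to leading order, the cost of destabilising the endemic equilibrium.

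These results are limits on a mathematical rule, and should not be read as a recommendation to induce outbreaks. The objective (2) ignores peaks. In Theorem 2(b), a steady prevalence of order $\nu$ is replaced by outbreaks of order one, and an objective that penalises peaks could rank the strategies differently. The troughs are also exponentially deep in $1/\nu$, so stochastic fade-out and imported infection would matter in real populations. We have not analysed either effect, nor coupling between sub-populations.

## 5 Appendix

### A Dynamic Behaviour of the SIRS Model

**Boundedness.** The disease-free state $(1,0)$ is a hyperbolic saddle whose stable manifold is the axis $I=0$. A trajectory with $I>0$ cannot converge to it. We use the Butler–McGehee lemma: a compact $\omega$-limit set that properly contains a hyperbolic equilibrium contains another point of its stable manifold (Smith and Waltman 1995).

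An $\omega$-limit set that met the axis would therefore contain a point $(S,0)$ with $S<1$. The backward orbit of such a point leaves the region $S\ge0$, which is impossible. Hence $\liminf I>0$, and $(x,v)$ is bounded.

**Equilibria.** Endemic equilibria correspond to zeros of $g$. The only possible zero with $I\le\gamma$ is $C_T$. For $I>\gamma$,

$$g=\frac{\eta(\nu+\beta I)}{I}\,\big(\gamma-\Gamma(I)\big),\qquad \Gamma(I)=\frac{\beta(1+\nu)\,I\,(C_0-I)}{\eta(\nu+\beta I)}.$$

The function $\Gamma$ is strictly concave, being an affine function minus a positive multiple of $1/(\nu+\beta I)$. By (7), $\Gamma(C_T)=C_T$, and $\Gamma(I)<I$ exactly when $I>C_T$. The remaining equilibria are thus the solutions of $\Gamma(I)=\gamma$ in $(C_T,C_0]$.

Let $\gamma_c$ be the maximum of $\Gamma$ on $[C_T,C_0]$, attained at $I_c$. Let $U$ be the inverse of the restriction of $\Gamma$ to $[I_c,C_0]$. As the inverse of a decreasing, strictly concave function, $U$ is strictly concave.

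An equilibrium with $C_T<I<I_c$ has $g'<0$ and is a saddle. One with $I=I_c>C_T$ is a double zero of $g$, across which $g$ does not change sign, and is also unstable. This proves the three properties used in Sect. 2.3.2.

**Proof of Lemma 1.** Since $\gamma<C_T$, the function $g$ has the single zero $I^*=U(\gamma)\in(C_T,C_0)$. It has the sign of $I-I^*$, and $g'(I^*)>0$. Also

$$f(I^*)<\nu+\beta C_0-\eta\gamma/C_0<0 .$$

The equilibrium is therefore a repeller. By the Poincaré–Bendixson theorem, every other trajectory tends to a closed orbit.

Let $x^*=\ln I^*$. A closed orbit surrounds the equilibrium, and crosses each of the two transversal half-lines in $x=x^*$ once. Since $\dot v=-g$, it consists of two graphs $x_-(v)<x^*<x_+(v)$ over an interval $v_0<v<v_1$, together with their common endpoints.

We compare the graphs by Filippov's classical device for Liénard systems (see Zhang et al. 1992). Let $G(x)=\int_{x^*}^xg\,dx$ and $d(v)=G(x_-(v))-G(x_+(v))$. By (3),

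$$d'(v)=F(x_-(v))-F(x_+(v)).$$

The function $d$ vanishes at both ends. Near both ends $d'>0$, because $f(I^*)<0$. Hence $d$ has an interior zero at which $d'\le0$. The orbit therefore takes values $x_1<x^*<x_2$ with

$$\int_{x_1}^{x_2}g\,dx=0,\qquad F(x_1)\le F(x_2).$$

Put $I_j=e^{x_j}$, $L=x_2-x_1$ and $\Lambda=(I_2-I_1)/L$. The first relation and (5) give $C_T\le\Lambda\le C_0$. The second then gives

$$\tau(I_1)-\tau(I_2)\le(\nu+\beta\Lambda)L\le\eta\gamma_*L/C_0. \tag{12}$$

If $I_1\ge\gamma$, the left side equals $\eta\gamma\int_{x_1}^{x_2}e^{-x}dx$. By the Cauchy–Schwarz inequality this is at least $\eta\gamma L/\Lambda$, contradicting $\gamma>\gamma_*$. So $I_1<\gamma<I_2$. Next,

$$I_2=\frac{\Lambda L}{1-e^{-L}}\ge C_T\left(1+\frac L2\right).$$

The left side of (12) is now $\eta(1-\gamma/I_2)\ge\eta L/(2+L)$. Thus $2+L\ge C_0/\gamma_*$, and $I_2\ge C_0C_T/(2\gamma_*)$.

Finally, at any zero of $\dot x$ on the left graph we have $\ddot x=-g>0$. The only such zero is therefore the minimum of $x$, which lies below $\ln\gamma$. The crossings of $I=\gamma$ are transversal. $\square$

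### B Proof of Theorem 2

**Part (a).** Put $q=\sqrt{1-\delta}$. For small $\nu$ we have $\gamma<qC_0$. On $I\ge qC_0$,

$$\tau\le q(\nu+\beta C_0)\le\beta\nu,\qquad f=\nu+\beta I-\tau\ge0 .$$

The energy $E=\tfrac12\dot x^2+\int_{\ln C_0}^xg\,dx$ satisfies $\dot E=-f\dot x^2\le0$ there. Initially $\dot x=-\tau$, so $E\le\beta^2\nu^2/2$.

On $[qC_0,C_0]$ we have $-g\ge\nu(\beta-1)(1-I/C_0)-\beta^2\nu^2$. Reaching $I=qC_0$ would therefore require

$$E\ge\nu(\beta-1)(q-1-\ln q)-\beta^2\nu^2\ln(1/q),$$

which is impossible for small $\nu$. Hence $\tau\le\beta\nu$ at all times. Equation (6) gives $\beta(C_0-P)\le\beta\nu(\nu+\beta P)\le\beta^2\nu^2$.

**Part (b).** We split the motion into slow troughs and fast outbreaks. This decomposition is standard (Li et al. 2016; Jardón-Kojakhmetov et al. 2021). We give direct estimates because they must be uniform in $\gamma$. All constants depend only on $\beta$ and $\eta$, and $\nu$ is small enough that $\nu^3<\gamma_*$.

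Put $s=\beta S$, $y=s-1-\eta$ and $r=(\beta-1-\eta)/2$. From (1),

$$-\beta^2I\le\dot s\le\beta\nu,\qquad y\le\dot x\le s-1 .$$

Choose $b\in(0,r/2]$ with $4b^2/r<\eta^2/(8\beta)$, and set

$$a=\min\left\{\frac{b^2}{\beta^2},\ \frac{\eta(\beta-1-\eta)}{4\beta^2(1+\eta)}\right\},\qquad Q=\{I\le\nu^3,\ y\le-\eta/2\}.$$

We show that a trajectory in $Q$ passes through four stages and returns to $Q$.

*1. Trough.* While $I\le\nu^3$ we have $\tau=\eta$ and $\dot x=y$. If also $y\le r$, then $\dot y=\nu(\beta-s)+O(\nu^3)\ge\nu r/2$.

The rise of $y$ to $0$ takes time at least $\eta/(2\beta\nu)$, and lowers $x$ by at least $\eta^2/(8\beta\nu)$. The further rise to $2b$ raises $x$ by at most $4b^2/(\nu r)$, which is less. So $y$ reaches $2b$ while $I<\nu^3$, and cannot fall below $2b$ while $I\le\nu^3$. Hence $I$ returns to $\nu^3$ in finite time, with $y\ge2b$.

*2. Rise.* Until $y$ first falls to $b$, we have $\dot x\ge b$. As $I\le1$, this stage lasts at most $3\ln(1/\nu)/b$. If it ends at prevalence $I_e$, then $b\le\beta^2\int I\,dt\le\beta^2I_e/b$. Thus $I_e\ge a$.

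*3. Peak.* For $\nu=\gamma=0$, Eq. (1) is the classical SIR model, in which $s$ is non-increasing and has a limit below $1$. By compactness there are $T_0,b'>0$ such that every SIR solution starting with $I\ge a$ has $s(T_0)\le1-3b'$.

The field (1) differs from the SIR field by $O(\nu+\gamma)$. For small $\nu$ and $\gamma_0$, Gronwall's inequality shows that $s\le1-2b'$ at time $T_0$ after any state with $I\ge a$.

*4. Fall.* For a further time $b'/(\beta\nu)$ we have $s\le1-b'$, and so $\dot x\le-b'$. For small $\nu$ the trajectory therefore enters $Q$ within time $3\ln(1/\nu)/b'$.

We next check that the trajectory from the untreated equilibrium joins this sequence.

- If $\gamma_*<\gamma<C_T$, it tends to a closed orbit with $\max I\ge C_0C_T/(2\gamma_*)$, by Lemma 1. This bound has a limit of at least $2a$ as $\nu\to0$. So the trajectory reaches $I\ge a$ and enters stage 3.
- If $\gamma\ge C_T$, choose a constant $c\in(0,\eta/2]$ with $\eta C_T/C_0\ge2c$ for all small $\nu$. Then $\tau\ge2c$ whenever $I\le C_0$. For $t\le c/(\beta\nu)$ we have $s\le1+c$, and hence $\dot x\le-c$. The trajectory enters $Q$ within time $3\ln(1/\nu)/c$.

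It remains to take averages. Each trough lasts at least $\eta/(2\beta\nu)$, so in the long run there are $O(\nu)$ outbreaks per unit time. Stages 2–4 together last $O(\ln(1/\nu))$, and over them

$$\int\min(I,\gamma)\,dt\le T_0\gamma+\left(\frac1b+\frac1{b'}\right)\int_{-\infty}^0\min(e^x,\gamma)\,dx=O\!\left(\gamma\ln\frac1\gamma\right).$$

In troughs, $\tau=\eta$ and $I\le\nu^3$. Therefore

$$\langle\tau\rangle=\eta-O\!\left(\nu\ln\frac1\nu\right),\qquad\langle\min(I,\gamma)\rangle=O\!\left(\nu^3+\nu\gamma\ln\frac1\gamma\right).$$

Substitution in (6) proves (b).

**Part (c).** For small $\nu$ we have $\gamma_*<C_T$, so no capacity up to $\gamma_*$ saturates. For larger capacities, saturation would make the ratio in (b) equal to

$$\frac{C_0-C_T}{\nu\eta/\beta}\to\frac{\beta}{1+\eta}>1 .$$

After decreasing $\gamma_0$, which does not change $K$, this contradicts (b) for small $\nu$. $\square$
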